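\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{\bf A Sharp Damping Threshold for Periodically Extrapolated Power Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Periodic quadratic extrapolation is a standard parameter-free way to speed up the power method for PageRank and higher-order Markov chains. We determine when a period can be chosen that guarantees convergence. We work in exact arithmetic, with extrapolation of any degree $k\ge2$, applied every $s\ge k+2$ steps and followed by clipping to a probability vector. For PageRank on $n\ge k+2$ states with damping factor $\theta$, some period gives convergence for all problems and all starting vectors if and only if
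\[
\theta\le 2\Big/\Big(1+\sqrt{2\lfloor n^2/4\rfloor/n}\Big).
\]
Above this value every period fails on an open set of problems and starting vectors. For $k=2$ and $\theta=0.85$, four states suffice. For higher-order chains on $n\ge k+1$ states, such failure occurs for every period and every damping factor. These results disprove a convergence theorem of Yu, Zhou and Lv. For $k=2$ and every $\theta$ and $s$, we also construct a large PageRank problem on which the method converges to the solution from almost no starting vector. Finally, every periodic scale-invariant rule whose weights are a continuous unbounded function of positive definite Gram matrices of differences fails, at every damping factor, on some large PageRank problem.
\end{abstract}

\section{Introduction}

Many questions about ranking, networks and data sequences come down to the long-run distribution of a Markov chain. When the next state depends on several earlier states, the chain is described by a tensor.

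\begin{definition}
A transition probability tensor of order $m\ge2$ on $n$ states is a nonnegative array $\cP=(p_{i_1i_2\cdots i_m})$ whose columns $(p_{i i_2\cdots i_m})_{i=1}^n$ all sum to one. We write
$(\cP x^{m-1})_i=\sum_{i_2,\dots,i_m}p_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$.
\end{definition}

Li and Ng \cite{LN} modelled the limiting distribution of such a chain by a probability vector with $x=\cP x^{m-1}$. Gleich, Lim and Yu \cite{GLY} added a damping factor $\theta\in(0,1)$ and a probability vector $v$, which gives the multilinear PageRank problem
\begin{equation}\label{model}
x=F(x),\qquad F(x)=\theta\,\cP x^{m-1}+(1-\theta)v .
\end{equation}
This is the Li--Ng model for the damped tensor, whose entries are $\theta p_{i_1\cdots i_m}+(1-\theta)v_{i_1}$. For $m=2$ the tensor is a column stochastic matrix $P$, and (\ref{model}) is the ordinary \emph{PageRank problem}.

Let $1-\delta_m$ be the largest total variation distance between two columns of the damped tensor, so that $1-\delta_m\le\theta$. Under the Li--Ng condition
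\begin{equation}\label{LN}
\delta_m>\frac{m-2}{m-1},
\end{equation}
the solution $\bar x$ is unique and the power method converges to it from every probability vector. Every PageRank problem satisfies (\ref{LN}).

Kamvar, Haveliwala, Manning and Golub \cite{KHMG} accelerated the power method for PageRank by interrupting it periodically with a least squares step, called quadratic extrapolation. This step was analyzed and extended to higher degrees by Brezinski and Redivo-Zaglia \cite{BRZ} and by Sidi \cite{Sidi08}, who related it to minimal polynomial extrapolation \cite{CJ}. Yu, Zhou and Lv \cite{YZL} carried it over to higher-order chains, together with two momentum methods. The momentum parameters are hard to choose. Quadratic extrapolation needs none, and it was the best method in their experiments. Their Theorem 3 asserts that under (\ref{LN}) its iterates always have a subsequence converging to $\bar x$. The proof treats the extrapolation weights as nonnegative, which they need not be.

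Control of the weights is an old difficulty. Smith, Ford and Sidi \cite{SFS} found a related gap in the early convergence proofs for restarted extrapolation. The analyses of Toth and Kelley \cite{TK} and Sidi \cite{Sidi18} rest on hypotheses that bound the weights along the whole run. Recently, Quartz, Liu and De Sterck \cite{QLD} found a critical contraction constant for Anderson acceleration of depth one, in a Hilbert space setting. Markov chains raise a different issue: they contract in the $1$-norm, while the weights are fitted in the $2$-norm. One may hope that strong damping, or many power steps between extrapolations, makes the method safe. We settle this question.

Let E$(k,s)$ denote extrapolation of degree $k\ge2$ with period $s\ge k+2$, followed by clipping (Section 2). The method of \cite{YZL} is E$(2,4)$. Put
\begin{equation}\label{threshold}
\omega_n=\frac12\left(1+\sqrt{\frac{2\lfloor n^2/4\rfloor}{n}}\right),\qquad \theta_n=\frac1{\omega_n}.
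\end{equation}
Thus $\theta_4=2\sqrt2-2\approx0.828$, $\theta_8=2/3$, $\theta_{18}=1/2$ and $\theta_n\sim\sqrt{8/n}$. Our results, all in exact arithmetic, are as follows.
\begin{itemize}
\item For PageRank on $n\ge k+2$ states, if $\theta\le\theta_n$ then every sufficiently long period gives convergence for all problems and starts. If $\theta>\theta_n$, then for every period there is an open set of problems on which the method has an attracting cycle that avoids the solution (Theorem \ref{T1}).
\item For $m\ge3$ and $n\ge k+1$, such cycles exist for every period and every $\theta$, for tensors arbitrarily close to the uniform tensor (Theorem \ref{T2}).
\item For $k=2$, every period and every $\theta$, there is a PageRank problem, with a large number of states, on which the starts that lead to $\bar x$ form a null set. Without clipping, the error grows exponentially from almost every start (Theorem \ref{T3}).
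\item Changing the least squares formula does not help. Consider any periodic scale-invariant rule that computes its weights from the inner products of differences, as in Definition \ref{rule}. Bounded weights give convergence for small $\theta$. Weights that are continuous and unbounded on an open set of positive definite Gram matrices fail on some PageRank problem for every $\theta$ (Theorem \ref{T4}).
\end{itemize}
Each of the first two results disproves Theorem 3 of \cite{YZL}. They are worst-case statements, and the open sets involved can be very small.

Section 2 recalls the methods, and Section 3 defines the general class of rules and the type of failure we construct. The theorems are proved in Section 4. Section 5 gives an explicit example with three states, and Section 6 concludes.

We end with some notation. The all-ones vector is $\one$ and the coordinate vectors are $e_j$. The set of probability vectors is $\Delta_n$, and $V_n=\{z\in\R^n:\one^Tz=0\}$. A norm without a subscript is the Euclidean norm or the operator norm it induces. If $\one^Tx=1$, \emph{clipping} replaces $x$ by $\proj(x)=x_+/\|x_+\|_1$, where $x_+=\max(x,0)$. Open sets of problems are taken in the space of pairs $(\cP,v)$ with $m,n,\theta$ fixed.

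\section{The existing methods}

All the methods below run in cycles. A cycle starts at $x_0$, makes $s$ power steps $x_i=F(x_{i-1})$, forms a combination $\hat x$ of the results, and restarts at $\proj(\hat x)$. We write $x^{(0)},x^{(1)},\dots$ for the starting vectors of the successive cycles. We study the infinite sequence, so no stopping test is used.

The momentum methods HOPMM-I and HOPMM-II of \cite{YZL} take
\[
s=3,\quad \hat x=x_3+\beta(x_2-x_1),\qquad\mbox{and}\qquad s=2,\quad \hat x=x_2+\eta(x_2-x_1),
\]
with fixed $\beta$ and $\eta$. Extrapolation computes its weights from the iterates.

\medskip
\noindent\rule{\textwidth}{1pt}\\
\underline{\textbf{One cycle of E$(k,s)$}}\\
Given $x_0\in\Delta_n$, a degree $k\ge2$ and a period $s\ge k+2$, put $\ell=s-k-1\ge1$.\\
1. Compute $x_i=F(x_{i-1})$ for $i=1,\dots,s$.\\
2. Put $d_i=x_{\ell+i+1}-x_{\ell+i}$ for $i=0,\dots,k$.\\
3. Find $q(z)=\sum_{i=0}^k\beta_iz^i$ with $\beta_k=1$ that minimizes $\|\sum_{i=0}^k\beta_id_i\|$.\\
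4. Put $\hat x=q(1)^{-1}\sum_{i=0}^k\beta_ix_{\ell+i+1}$.\\
5. Start the next cycle at $\proj(\hat x)$.\\
\rule{\textwidth}{1pt}

\medskip
\noindent\textbf{Remark 1.} For $k=2$, the papers \cite{KHMG,YZL} minimize $\|\gamma_1d_0+\gamma_2(d_0+d_1)+(d_0+d_1+d_2)\|$ and then set $\beta_0=\gamma_1+\gamma_2+1$ and $\beta_1=\gamma_2+1$. This is step 3. In particular, E$(2,4)$ is the method QEHOPM of \cite{YZL}.

\medskip
\noindent\textbf{Remark 2.} A cycle \emph{breaks down} if $q(1)=0$. It is \emph{regular} if $d_0,\dots,d_{k-1}$ are linearly independent and $q(1)\ne0$. If these vectors are dependent, we replace $k$ in steps 3 and 4 by the largest $k'$ for which $d_0,\dots,d_{k'-1}$ are independent. The nonconvergent runs that we construct consist of regular cycles, so they do not depend on this convention.

\section{Periodic extrapolation rules}

\subsection{Rules based on inner products}

\begin{definition}\label{rule}
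An inner product rule of period $s\ge2$ is a function $\gamma$, defined on a cone of positive semidefinite matrices of size $s-1$, with values in $\R^s$, such that $\sum_i\gamma_i(G)=1$ and $\gamma(cG)=\gamma(G)$ for $c>0$. A cycle of the rule makes $s$ power steps, forms the Gram matrix $G$ of $x_2-x_1,\dots,x_s-x_{s-1}$, and restarts at $\proj(\hat x)$, where $\hat x=\sum_{i=1}^s\gamma_i(G)x_i$.
\end{definition}

The two momentum methods are constant rules. The method E$(k,s)$ is an unbounded rule. Indeed, any monic $q$ of degree $k$ arises from a positive definite Gram matrix, namely one for which $d_0,\dots,d_{k-1},\sum\beta_id_i$ are orthonormal, and $q(1)$ may be arbitrarily small. Reduced rank extrapolation, which uses the constraint $q(1)=1$ in step 3, is also unbounded.

Large weights are necessary for removing slow error components. If $0<\lambda<1$ and $|\sum_i\gamma_i\lambda^i|\le\frac12$, then
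\begin{equation}\label{slow}
\tfrac12\le\sum_i\gamma_i(1-\lambda^i)\le s(1-\lambda)\|\gamma\|_1 .
\end{equation}

\subsection{Traps}

\begin{definition}
A vertex $e_a$ is a trap for E$(k,s)$ if the method, started at $e_a$, performs finitely many regular cycles in which no iterate solves (\ref{model}), and the last of these cycles has $\hat x_j<0$ for all $j\ne a$.
\end{definition}

The last condition gives $\proj(\hat x)=e_a$, so the run is periodic. A regular cycle depends continuously on $(\cP,v,x_0)$, and all the conditions in the definition are open. Hence $e_a$ remains a trap for all nearby problems, and every start near $e_a$ is sent exactly to $e_a$. For all these problems and starts, \emph{no subsequence of the iterates converges to a solution}.

\section{Convergence analysis}

We begin with four lemmas. The first two are known.

\begin{lemma}[see \cite{LN,LLV}]\label{basic}
Let $x,y\in\Delta_n$ and $\one^T\hat x=1$. Then
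\[
\|F(x)-F(y)\|_1\le(m-1)(1-\delta_m)\|x-y\|_1,\qquad
\|\proj(\hat x)-y\|_1\le\|\hat x-y\|_1 .
\]
\end{lemma}

For $m=2$, let $J$ be the restriction of $\theta P$ to $V_n$. Then $d_i=J^id_0$, and $J-I$ is invertible. The next lemma is the equivalence between minimal polynomial extrapolation and Arnoldi's method \cite{Sidi88}.

\begin{lemma}\label{arnoldi}
Let $m=2$, and let $d_0,\dots,d_{k-1}$ be a basis of the space $\cK$, where $k\ge1$. Let $\Pi$ be the orthogonal projection onto $\cK$, and let $H=\Pi J|_{\cK}$ be the compression of $J$ to $\cK$. Then $q(J)d_0\perp\cK$ and $q(z)=\det(zI-H)$. If $q(1)\ne0$, then
\begin{equation}\label{formulas}
\hat x=F\big(x_\ell+(I-H)^{-1}d_0\big),\qquad
\hat x-\bar x=\frac{(J-I)^{-1}Jq(J)d_0}{q(1)} .
\end{equation}
If also $\hat x\ge0$, the next cycle has $d_0'=J^{s-k}q(J)d_0/q(1)$.
\end{lemma}

\begin{proof}
The normal equations say that $q(J)d_0\perp\cK$. Since $H^id_0=\Pi d_i$ for $i\le k$, we get $q(H)d_0=0$. As $d_0$ is cyclic for $H$, the characteristic polynomial of $H$ is $q$.

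Write $\sum\beta_ix_{\ell+i}/q(1)=x_\ell+y$ with $y\in\cK$. Since $F$ is affine, $\hat x=F(x_\ell+y)$ and $d_0+(J-I)y=q(J)d_0/q(1)$. Applying $\Pi$ gives $(I-H)y=d_0$. The other formulas follow from $x_{\ell+i}-\bar x=J^i(J-I)^{-1}d_0$.
\end{proof}

For a column stochastic matrix put $\omega(P)=\max\{z^TPz:z\in V_n,\ \|z\|=1\}$. For a set of states $S$ and states $a\in S$, $b\notin S$, let $P_{S,a,b}$ have $j$th column $e_a$ if $j\in S$ and $e_b$ otherwise. On $V_n$ it acts as
\begin{equation}\label{rankone}
P_{S,a,b}\,z=(w^Tz)u,\qquad u=e_a-e_b,\qquad w=\one_S-\tfrac{|S|}n\one ,
\end{equation}
where $\one_S$ is the indicator vector of $S$. We call $P_{S,a,b}$ \emph{extremal} if $|S|\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$.

\begin{lemma}\label{abscissa}
Let $n\ge4$. Extremal matrices have $\omega(P)=\omega_n$. There is $c_n>0$ such that every column stochastic $P$ satisfies $\omega(P)\le\omega_n-c_n\delta(P)$, where $\delta(P)$ is the distance from $P$ to the set of extremal matrices.
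\end{lemma}

\begin{proof}
Let $z\in V_n$ be a unit vector, let $S=\{j:z_j>0\}$, and let $z_a$ and $z_b$ be a largest and a smallest entry. Every entry of $P^Tz$ lies in $[z_b,z_a]$. With $u,w$ as in (\ref{rankone}),
\[
z^TPz=\sum_jz_j(P^Tz)_j\le(u^Tz)(w^Tz)\le\tfrac12\big(u^Tw+\|u\|\|w\|\big)\le\omega_n,
\]
because $u^Tw=1$, $\|u\|^2=2$ and $\|w\|^2=|S|(n-|S|)/n$. The middle inequality is an equality exactly when $z$ is a multiple of $u/\|u\|+w/\|w\|$. This proves the first claim. That vector has no zero entry, and its largest and smallest entries are unique. So equality throughout forces $P$ to be the extremal matrix $P_{S,a,b}$.

By compactness, $\omega(P)\le\omega_n-c$ for some $c>0$ whenever $\delta(P)\ge\frac12$. Suppose $0<\delta=\delta(P)<\frac12$, and let $P_*$ be the nearest extremal matrix. Since $P_*$ has entries $0$ and $1$, the matrix $P'=P_*+(P-P_*)/(2\delta)$ is stochastic. Distinct extremal matrices are at least $\sqrt2$ apart, so $\delta(P')=\frac12$. The function $\omega$ is convex, and therefore $\omega(P)\le\omega_n-2c\delta$. Since $\delta(P)$ is bounded, the lemma follows.
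\end{proof}

The last lemma shows that, by splitting states, one can prescribe the geometry seen by the least squares step without changing the dynamics or the damping factor. The idea of prescribing this geometry independently of the spectrum comes from the theory of Krylov methods for general matrices \cite{GPS,DM}. Here it must be done within stochastic matrices.

\begin{lemma}\label{lift}
Let $F_0(X)=\theta P_0X+(1-\theta)v_0$ be a PageRank problem on $n_0$ states with positive $P_0$ and $v_0$. Let $M$ be a positive definite quadratic form on $V_{n_0}$. For all sufficiently large integers $N_1,\dots,N_{n_0}$ there is a PageRank problem $F$, with damping factor $\theta$ and positive data, whose states form $n_0$ blocks of sizes $N_1+2(n_0-1),N_2,\dots,N_{n_0}$, such that
\[
F=\Phi\circ F_0\circ L,\qquad L\circ\Phi=\mathrm{id},\qquad \|\Phi(X)-\Phi(Y)\|^2=\kappa M(X-Y)
\]
on vectors with sum one. Here $L$ sums the entries in each block, $\kappa>0$, and $\Phi$ is an affine map with the following properties.
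\begin{itemize}
\item[(a)] On block $j\ge2$, all entries of $\Phi(X)$ equal $X_j/N_j$.
\item[(b)] On block $1$, there are $N_1$ entries equal to $(X_1-b_0)/N_1$, where $0<b_0<(v_0)_1$. The other entries are positive when $X\in\Delta_{n_0}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r=n_0-1$. Choose $b>0$ so that $b_0=2rb$ is smaller than every entry of $P_0$ and $v_0$. Choose $\kappa>0$ with $\kappa M(X-v_0)<b^2$ on $\Delta_{n_0}$. For large $N_j$ the form $\kappa M(Z)-\sum_jZ_j^2/N_j$ is positive definite on $V_{n_0}$. Write it as $2\sum_{i=1}^r\psi_i(Z)^2$ with linear forms $\psi_i$.

Define $\Phi$ by (a) and (b), taking the other $2r$ entries of block $1$ to be $b\pm\psi_i(X-v_0)$. These are positive on $\Delta_{n_0}$ by the choice of $\kappa$. The identities for $L\circ\Phi$ and for the norm are immediate. Finally, put $v=\Phi(v_0)$, and give every state in block $j$ the column $\Phi(P_0e_j)$. These are positive probability vectors, and $F=\Phi\circ F_0\circ L$ because $\Phi$ is affine.
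\end{proof}

\subsection{The threshold for PageRank}

\begin{theorem}\label{T1}
Let $m=2$, $k\ge2$, $n\ge k+2$ and $s\ge k+2$, and let $\theta_n$ be given by (\ref{threshold}).
\begin{itemize}
\item[(i)] If $\theta\le\theta_n$, then for every problem and every $x^{(0)}\in\Delta_n$ the method E$(k,s)$ never breaks down, and
\[
\|x^{(j+1)}-\bar x\|_1\le C_n\theta^{\,s-k-1}\|x^{(j)}-\bar x\|_1,
\]
where $C_n$ depends only on $n$. So the method converges for all $s$ with $C_n\theta^{s-k-1}<1$.
\item[(ii)] If $\theta_n<\theta<1$, then E$(k,s)$ has a trap on a nonempty open set of PageRank problems with $n$ states and damping factor $\theta$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
All constants in this proof depend only on $n$. If $d_0=0$, then $\hat x=\bar x$. Otherwise we apply Lemma \ref{arnoldi}, with the degree lowered as in Remark 2 if necessary. Put $r=x_\ell-x_{\ell-1}$, so that $d_0=Jr$ and $\|d_0\|\le\sqrt n\|r\|$. We claim that $I-H$ is invertible and
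\begin{equation}\label{claim}
\|(I-H)^{-1}d_0\|\le C\|r\| .
\end{equation}

Let $\delta=\delta(P)$, and let $\eps>0$ be a small constant to be chosen. By Lemma \ref{abscissa},
\[
1-\theta\omega(P)\ge\min\{1,\,1-\omega(P)/\omega_n\}\ge c\delta .
\]
Hence $y^T(I-H)y\ge c\delta\|y\|^2$ on $\cK$, and $\|(I-H)^{-1}\|\le1/(c\delta)$ if $\delta>0$. This gives (\ref{claim}) when $\delta\ge\eps$, and also when $\eps\|d_0\|\le\delta\|r\|$.

It remains to treat the case $\delta<\eps$ and $\delta\|r\|<\eps\|d_0\|$. Let a nearest extremal matrix act as $uw^T$, as in (\ref{rankone}). Then
\[
\|d_0-\theta(w^Tr)u\|\le\delta\|r\|<\eps\|d_0\|.
\]
So the sine of the angle between $u$ and $d_0\in\cK$ is less than $\eps$, and $\|u-\Pi u\|\le\sqrt2\,\eps$. The map $H_*=\theta(\Pi u)w^T$ on $\cK$ has rank at most one. For small $\eps$ its trace satisfies
\[
\operatorname{tr}H_*=\theta w^T\Pi u\le\theta_n(1+\sqrt n\,\eps)\le\tfrac12(1+\theta_n)<1 .
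\]
Thus $(I-H_*)^{-1}=I+H_*/(1-\operatorname{tr}H_*)$ is bounded independently of $\eps$. Since $\|H-H_*\|<\eps$, a small enough $\eps$ makes $(I-H)^{-1}$ bounded too. This proves the claim.

In particular $q(1)=\det(I-H)\ne0$. Since $\|r\|_1\le2\|x_{\ell-1}-\bar x\|_1$, formulas (\ref{formulas}) and (\ref{claim}) give
\[
\|\hat x-\bar x\|_1\le C_n\theta\|x_{\ell-1}-\bar x\|_1\le C_n\theta^\ell\|x_0-\bar x\|_1 .
\]
By Lemma \ref{basic}, clipping does not increase the error.
\end{proof}

The obstacle in (ii) is that power steps align the differences with the dominant eigenvector of $J$, and there extrapolation behaves well. We therefore use two cycles. The first removes the dominant component almost exactly. What remains makes $q(1)$ nearly vanish in the second.

\begin{proof}[Proof of (ii)]
\emph{Step 1: a matrix of rank one on $V_n$.} Fix an extremal triple $S,a,b$. For small $\delta>0$ put
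\[
\pi=(1-\delta)e_b+\tfrac\delta n\one,\qquad u=e_a-\pi,\qquad P_0=\pi\one^T+(1-\delta)u\one_S^T .
\]
Then $P_0$ is positive and stochastic, and $u_j<0$ for all $j\ne a$. On $V_n$ the matrix $\theta P_0$ acts as
\[
J_0=uw^T,\qquad w=\theta(1-\delta)\big(\one_S-\tfrac{|S|}n\one\big),
\]
and $\lambda=w^Tu$ lies in $(0,1)$. Since $P_0\to P_{S,a,b}$ as $\delta\to0$, we can fix $\delta$ with $\theta\omega(P_0)>1$.

The vectors $u,w$ are independent, since otherwise $\theta\omega(P_0)=\lambda$. Let $f_0$ be a unit vector in their plane that is orthogonal to $w$, and put
\[
y_\tau=f_0+\tau u,\qquad R(\tau)=y_\tau^TJ_0y_\tau/\|y_\tau\|^2 .
\]
The Rayleigh quotient of $J_0$ attains its maximum in this plane, and not at $u$. So $\max R>1$, while $R(0)=0$. Fix a compact interval $\mathcal I$ at whose endpoints $1-R$ has opposite signs.

\emph{Step 2: the problem.} Since $n-3\ge k-1$, there are orthonormal vectors $f_1,\dots,f_{k-1}\in V_n$ orthogonal to $u$ and $w$. Put
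\[
W=\spn(f_1,\dots,f_{k-1}),\qquad K=W\oplus\R f_0\subset w^\perp .
\]
Since $s-2\ge k$, the polynomial $z^{s-2}+(-1)^k$ has a real monic divisor $\chi$ of degree $k$: take conjugate pairs of roots, together with the root $1$ if $k$ is odd. Let $E$ be the linear map of $K$ with characteristic polynomial $\chi$ and $Ef_i=f_{i+1}$ for $i\le k-2$. Then $E^{s-2}=\pm I$ on $K$. Consequently
\begin{equation}\label{shift}
E^{s-k+i}f_{k-1}=\pm f_{i+1}\quad(0\le i\le k-2),\qquad E^{s-1}f_{k-1}\in c_0f_0+W,
\end{equation}
where $c_0=\pm\chi(0)\ne0$.

Extend $E$ to an $n\times n$ matrix with range $K$ and $Eu=Ee_a=0$. Negative powers of $E$ are taken on $K$. For small $\eps>0$ and small $t$, put
\[
h_t=f_0+tf_{k-1},\qquad P=P_0+\frac\eps\theta E,\qquad v=\pi+\frac{\eps}{1-\theta}E^{-\ell}h_t .
\]
This is a PageRank problem with positive data. We have $Ju=\lambda u$, and $J=\eps E$ on $K$. Moreover
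\[
F(e_a)-e_a=-\alpha u+\eps E^{-\ell}h_t,\qquad \alpha=1-\theta(1-\delta)>0 .
\]

\emph{Step 3: the first cycle.} Start at $e_a$. Then $d_0=-\alpha\lambda^\ell u+\eps^{\ell+1}h_t$, and
\[
(J-\lambda I)J^id_0=-\lambda\eps^{\ell+1+i}\,(I-\eps E/\lambda)E^ih_t .
\]
So $\cK$ is spanned by $d_0$ and the vectors $(I-\eps E/\lambda)E^ih_t$ with $i\le k-2$. At $(\eps,t)=(0,0)$ these become the independent vectors $-\alpha\lambda^\ell u,f_0,\dots,f_{k-2}$. Let $g(\eps,t)$ be the component of $(I-\eps E/\lambda)E^{k-1}h_t$ orthogonal to their span. It is analytic near $(0,0)$, and $g(0,0)=f_{k-1}$. Since $(z-\lambda)z^{k-1}$ is monic,
\[
q(J)d_0=-\lambda\eps^{\ell+k}g(\eps,t).
\]

The limiting space contains $u$, so the compression of $J_0$ to it has rank one and trace $\lambda$. Thus $q(1)\to1-\lambda$ as $(\eps,t)\to0$, and (\ref{formulas}) gives $\hat x-\bar x\to0$. The entries of $\bar x\ge(1-\theta)v$ stay away from zero. Hence the first cycle is regular and $\hat x>0$.

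We now choose $t$. Write $w=c_1u+c_2f_0$, where $c_2\ne0$. The vector $g(0,t)$ is orthogonal to $u$ and $h_t$, so
\[
w^Tg(0,t)=-c_2t\,f_{k-1}^Tg(0,t)=-c_2t+O(t^2).
\]
By the implicit function theorem, for small $\eps$ and all $\tau\in\mathcal I$ there is $t=t(\eps,\tau)$ with
\begin{equation}\label{tune}
w^Tg(\eps,t)=c_0\tau\lambda^{2-s}\eps^{s-1}.
\end{equation}
This $t$ is analytic in $\tau$ and tends to zero, uniformly on $\mathcal I$, as $\eps\to0$. We use it from now on.

\emph{Step 4: the second cycle.} We mark the quantities of this cycle with a prime. Write $g=g_K+\lambda^{-1}(w^Tg)u$ with $g_K\in K$, so that $g_K\to f_{k-1}$. By Lemma \ref{arnoldi}, $d_i'$ is a nonzero multiple of
\[
\eps^{-(s-k+i)}J^{s-k+i}g=E^{s-k+i}g_K+c_0\tau\,(\eps/\lambda)^{k-1-i}u ,
\]
where we used (\ref{tune}). Let $\eps\to0$. By (\ref{shift}), these vectors tend to $\pm f_{i+1}$ for $i\le k-2$, and to an element of $c_0y_\tau+W$ for $i=k-1$. So $d_0',\dots,d_{k-1}'$ are independent for small $\eps$, and $\cK'$ tends to the orthogonal sum $W\oplus\R y_\tau$. The compression of $J_0$ to this sum has characteristic polynomial $z^{k-1}(z-R(\tau))$. If $Q$ denotes the polynomial of the second cycle, then
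\[
Q(1)\to1-R(\tau)\qquad\mbox{uniformly on }\mathcal I .
\]
For each small $\eps$, the analytic function $\tau\mapsto Q(1)$ therefore changes sign at some interior point $\tau_*$ of $\mathcal I$.

\emph{Step 5: the return to $e_a$.} By (\ref{formulas}), $\hat x'=\bar x+N(\tau)/Q(1)$, where $N(\tau)=(J-I)^{-1}JQ(J)d_0'$ is continuous in $\tau$. At $\tau_*$ write $Q(z)=(z-1)\tilde Q(z)$ and $y=\tilde Q(J)d_0'$. Then $y$ is a nonzero vector of $\cK'$, and $N(\tau_*)=Jy$. Also $Jy-y\perp\cK'$, which gives $\|y\|\le\|Jy\|$. Hence
\[
\|Jy-(w^Ty)u\|=\eps\|Ey\|\le\eps\|E\|\,\|Jy\| .
\]
Recall that $u_j<0$ for $j\ne a$. For small enough $\eps$, the entries $N(\tau_*)_j$ with $j\ne a$ are therefore nonzero and of one sign. Fix such an $\eps$, and let $\tau\to\tau_*$ from the side on which $Q(1)$ has the opposite sign. Then $\hat x_j'\to-\infty$ for all $j\ne a$.

Finally, in each of the two cycles the first residual $F(x_0)-x_0$ is a nonzero vector of $\R u\oplus K$, and $J$ is invertible on this space. So no iterate is a solution, and $e_a$ is a trap for $\tau$ close enough to $\tau_*$ on that side.
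\end{proof}

\noindent\textbf{Remark 3.} The threshold does not come from clipping. If step 5 of the algorithm is omitted, part (i) holds with the same proof. For $\theta>\theta_n$, the choice $\tau=\tau_*$ makes the second cycle break down, and nearby choices make its error arbitrarily large.

\subsection{Higher-order chains}

For $m\ge3$ the differences no longer form a Krylov sequence of one matrix, and no safe range of $\theta$ is left.

\begin{theorem}\label{T2}
Let $m\ge3$, $k\ge2$, $n\ge k+1$, $s\ge k+2$ and $0<\theta<1$. Every neighborhood of the uniform problem, in which all entries of $\cP$ and $v$ equal $1/n$, contains a nonempty open set of problems on which E$(k,s)$ has a trap. In particular, this happens under condition (\ref{LN}), with $\delta_m$ arbitrarily close to $1$.
\end{theorem}

\begin{proof}
Put $\bar x=v=\one/n$. Choose $g_k\in V_n$ that is negative outside its first entry and not parallel to $e_1-\bar x$. Complete it to independent vectors $g_1,\dots,g_k\in V_n$ with sum $e_1-\bar x$. Choose linear forms $\xi_1,\dots,\xi_k$ on $\R^n$ that are dual to $g_1,\dots,g_k$ and vanish at $\bar x$.

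Take small distinct positive numbers $\lambda_1,\dots,\lambda_k$, of which $\lambda_1$ is the smallest and $\lambda_k$ the second smallest. Put $\mu=\lambda_1^2$. For $t\in(0,1)$ define
\begin{equation}\label{quad}
F(x)=\bar x+\sum_{j=1}^k\lambda_j\xi_j(x)g_j+t(\mu-\lambda_k)\xi_1(x)^2g_k .
\end{equation}
On $\Delta_n$ this has the form (\ref{model}), where the column $(i_2,\dots,i_m)$ of $\cP$ is
\[
\bar x+\theta^{-1}\Big(\sum_j\lambda_j\xi_j(e_{i_2})g_j+t(\mu-\lambda_k)\xi_1(e_{i_2})\xi_1(e_{i_3})g_k\Big).
\]
This tensor tends to the uniform one, uniformly in $t$, as the $\lambda_j$ tend to zero. Fix the $\lambda_j$ small enough. Starting at $e_1$, we get
\[
x_i=\bar x+\sum_{j<k}\lambda_j^ig_j+\big((1-t)\lambda_k^i+t\mu^i\big)g_k ,
\]
and none of these vectors is a solution.

Let $\phi(z)=\prod_{j<k}(z-\lambda_j)$ and $A(z)=z^\ell(z-1)\phi(z)$. The only root of $A$ between $\mu$ and $\lambda_k$ is $\lambda_1$. So $a_1=(1-t)A(\lambda_k)$ and $a_2=tA(\mu)$ have opposite signs. For each $\nu$ near $1$ there is therefore a unique $t\in(0,1)$, continuous in $\nu$, with
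\begin{equation}\label{balance}
a_1(\lambda_k-\nu)+a_2(\mu-\nu)=0 .
\end{equation}
Since $\lambda_k\ne\mu$, it satisfies $a_1+a_2\ne0$.

Suppose that $\sum_{i<k}c_id_i=0$. The coordinates $\xi_1,\dots,\xi_{k-1}$ show that $\sum c_iz^i=c\,\phi(z)$ for some $c$. The coordinate $\xi_k$ then gives $c(a_1+a_2)=0$. Hence $d_0,\dots,d_{k-1}$ are independent. By (\ref{balance}), the polynomial $q(z)=\phi(z)(z-\nu)$ has zero residual in step 3, so it is the minimizer. For $\nu\ne1$, step 4 and (\ref{balance}) give
\begin{equation}\label{jump}
\hat x=\bar x+\frac{a_1(\lambda_k-\nu)}{\phi(1)(1-\nu)}\left(\frac{\lambda_k}{\lambda_k-1}-\frac\mu{\mu-1}\right)g_k .
\end{equation}
As $\nu\to1$ from the appropriate side, the coefficient of $g_k$ tends to $+\infty$. Then $\hat x$ is negative outside its first entry, and $e_1$ is a trap.
\end{proof}

\subsection{Failure from almost every starting vector}

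A trap might be avoided by choosing the start at random. The next theorem shows that this is no remedy in general.

\begin{theorem}\label{T3}
Let $0<\theta<1$ and $s\ge4$. There are an $n$ and a PageRank problem on $n$ states, with damping factor $\theta$ and positive data, such that the following holds for Lebesgue almost every $x^{(0)}\in\Delta_n$. All cycles of E$(2,s)$ are regular, and $x^{(j)}$ does not converge to $\bar x$. If clipping is omitted, all cycles are again regular, and $\liminf_{j\to\infty}2^{-j}\|x^{(j)}-\bar x\|_1>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: a model in dimension three.} For small $\rho>0$ put
\[
c=-\rho^{s-1},\qquad \nu=1-c/3,\qquad q_*(z)=z(z-\nu).
\]
With $z=\rho\zeta$, the equation $z^{s-2}q_*(z)=c$ reads $\zeta^{s-1}(\nu-\rho\zeta)=1$. For small $\rho$ it has a simple root near each $(s-1)$th root of unity. As $s-1\ge3$, the original equation has a real root $\lambda_1$ and a nonreal root $\lambda_2$, both nonzero and of size $O(\rho)$.

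Let $U=\R\times\mathbb C$ with componentwise multiplication and unit $1_U$. We identify $U$ with $\R^3$, and put $\lambda=(\lambda_1,\lambda_2)\in U$. Define $L_0:\R^7\to U$ and $\Phi_0:U\to V_7$ by
\begin{align*}
L_0X&=(X_2-X_3,\,X_4-X_5,\,X_6-X_7),\\
\Phi_0\xi&=\tfrac12(0,\xi_1,-\xi_1,\xi_2,-\xi_2,\xi_3,-\xi_3).
\end{align*}
Let $v_0=\one/7$, and let $P_0$ have columns $v_0+\theta^{-1}\Phi_0(\lambda L_0e_j)$. Fix $\rho$ so small that $P_0>0$ and $|\lambda_1|,|\lambda_2|<1$. Then $F_0(X)=v_0+\Phi_0(\lambda L_0X)$.

Put $h=q_*(\lambda)$. Then $\lambda^{s-2}h=c\,1_U$, so $h$ is invertible. For a number $\delta>0$ chosen below, give $U$ the inner product with matrix $(hh^T+\delta I)^{-1}$. Transfer it to $\Phi_0U$, extend it to a positive definite form $M$ on $V_7$, and apply Lemma \ref{lift}.

In the resulting problem put $x(\xi)=\Phi(v_0+\Phi_0\xi)$, so that $\bar x=x(0)$. A cycle with $\xi=L_0Lx_0$ has $x_i=x(\lambda^i\xi)$ for $i\ge1$. Let $y=\lambda^\ell(\lambda-1_U)\xi$. Step 3 of the algorithm minimizes the norm of $q(\lambda)y$ in the chosen inner product. Step 4 gives $\hat x=x(\hat\xi)$ with $\hat\xi=\lambda^{s-2}q(\lambda)\xi/q(1)$. In the variable $y$, a cycle without clipping is therefore the map
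\[
T(y)=\lambda^{s-2}q(\lambda)y/q(1).
\]

\emph{Step 2: a formula for $T$.} The elements $1_U,\lambda,\lambda^2$ form a basis of $U$. Let $\Lambda(f)$ be the coefficient of $\lambda^2$ in $f$. The bilinear form $\Lambda(fg)$ is nondegenerate, since its matrix in this basis is antitriangular with ones on the antidiagonal. Write $\Lambda(fg)=(Bf)^Tg$, and put
\[
D_\delta f=(hh^T+\delta I)Bf=\Lambda(fh)h+\delta Bf .
\]
If $y$ is invertible, then $\spn(y,\lambda y)$ is the plane $\{g:\Lambda(y^{-1}g)=0\}$. Its normal in the chosen inner product is $D_\delta(y^{-1})$. The vector $q(\lambda)y$ is parallel to this normal, and $\Lambda(q(\lambda))=1$. Hence
\begin{equation}\label{qformula}
q(\lambda)=\frac{y^{-1}D_\delta(y^{-1})}{\Lambda\big(y^{-1}D_\delta(y^{-1})\big)} .
\end{equation}
On the real projective plane of $U$, the map $T$ induces
\[
\Psi_\delta[y]=[\lambda^{s-2}D_\delta(y^{-1})].
\]

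Formula (\ref{qformula}) is continuous near $(\delta,y)=(0,1_U)$. At that point it gives $q=q_*$ and $T(1_U)=c(1-\nu)^{-1}1_U=3\cdot1_U$. Moreover, $\Psi_0$ is constant near $[1_U]$, with value $[1_U]$. So there is a closed disc $\mathcal N$ around $[1_U]$ such that, for all small $\delta>0$, every cycle with $[y]\in\mathcal N$ is regular and satisfies
\begin{equation}\label{cone}
[T(y)]\in\mathcal N,\qquad\|T(y)\|\ge2\|y\| .
\end{equation}
Here the norm is the standard one of $\R^3$.

\emph{Step 3: almost every direction reaches $\mathcal N$.} The inverse $\Theta_\delta$ of $\Psi_\delta$ is the projective linear map
\begin{equation}\label{inverse}
[g]\mapsto\left[B^{-1}\Big(I-\frac{hh^T}{\delta+\|h\|^2}\Big)(\lambda^{2-s}g)\right]
\end{equation}
followed by inversion in $U$. At $\delta=0$ the linear map in (\ref{inverse}) has kernel $\R1_U$, and its range is the plane $\{f:\Lambda(fh)=0\}$.

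In the coordinates $(a,\zeta)\in\R\times\mathbb C$, inversion acts on directions as $[a,\zeta]\mapsto[\,|\zeta|^2,a\bar\zeta\,]$. This map is smooth except at the direction of $f_*=(1,0)$. That direction is not in the above plane. Indeed, $f_*h$ is a nonzero multiple of $f_*$, and $\Lambda(f_*)\ne0$ because $f_*U=\R f_*$ and the bilinear form is nondegenerate.

It follows that, outside the interior of $\mathcal N$, the maps $\Theta_\delta$ are smooth for small $\delta$ and converge in $C^1$ to a map of rank at most one. Fix $\delta>0$ so small that (\ref{cone}) holds and the area Jacobian of $\Theta_\delta$ is at most $\frac12$ there.

Let $\mathcal B$ be the set of directions whose whole forward orbit under $\Psi_\delta$ consists of invertible directions outside $\mathcal N$. Then $\mathcal B\subset\Theta_\delta(\mathcal B)$. So the area of $\mathcal B$ is at most half of itself, and $\mathcal B$ is a null set.

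Call a map \emph{nonsingular} if it is defined almost everywhere and preimages of null sets are null. By (\ref{qformula}), $q(1)$ is a rational function of $y$, and it does not vanish over $\mathcal N$. So the set where $y$ is invertible and $q(1)\ne0$ has full measure. On it $T$ is a local diffeomorphism, because $T$ is homogeneous of degree one, is nonzero, and induces the local diffeomorphism $\Psi_\delta$. Thus $T$ is nonsingular.

We conclude that there is a null set $Z\subset U$ with the following property. If $\xi\notin Z$, the run without clipping has only regular cycles, and (\ref{cone}) applies from some cycle on. The map $x\mapsto L_0Lx$ sends the hyperplane $\one^Tx=1$ affinely onto $U$ and vanishes at $\bar x$. This proves the assertion without clipping.

\emph{Step 4: clipping.} With clipping, the next cycle has coordinate $C(\hat\xi)$, where $C(\xi)=L_0L\proj(x(\xi))$. We show that $C$ is nonsingular. There are finitely many regions on which the set $\mathcal A$ of positive entries of $x(\xi)$ is constant. On such a region $C=g/\sigma$, where $\sigma(\xi)=\sum_{j\in\mathcal A}x(\xi)_j$, and each $g_i(\xi)$ is one of
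\[
\xi_i,\qquad\tfrac12\xi_i+\tfrac17,\qquad\tfrac12\xi_i-\tfrac17 .
\]
Extend $g$ and $\sigma$ affinely to $U$. Then $g$ is a bijection, and its zero $\xi^*$ has $|\xi_i^*|\le\frac27$. So $v_0+\Phi_0\xi^*$ lies in $\Delta_7$ and has first entry $\frac17$. By Lemma \ref{lift}, $x(\xi^*)\ge0$. Also, $N_1$ entries of $x(\xi)$ are positive constants, and these belong to $\mathcal A$. Thus $\sigma(\xi^*)>0$, and $g/\sigma$ is an invertible projective transformation. Hence $C$ is nonsingular.

A cycle with clipping is thus a composition of nonsingular maps. So for almost every start, the coordinates $L_0Lx^{(j)}$ avoid $Z$ for all $j$, and all cycles are regular. Suppose that such a run converged to $\bar x>0$. Then $x^{(j)}>0$ for all large $j$, so no clipping would occur from some cycle on. From then on the run would coincide with an unclipped run started outside $Z$, which is unbounded. This is a contradiction.
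\end{proof}

\subsection{General inner product rules}

\begin{theorem}\label{T4}
Let $\gamma$ be an inner product rule of period $s\ge2$.
\begin{itemize}
\item[(i)] Suppose that $\gamma$ is defined for all positive semidefinite $G$ and $\|\gamma(G)\|_1\le\Gamma$. Then it converges from every start on every problem (\ref{model}) with $(m-1)\theta\,\Gamma<1$.
\item[(ii)] Suppose that $\gamma$ is continuous and unbounded on an open set of positive definite matrices. Then for every $\theta\in(0,1)$ there are an $n$ and a nonempty open set of PageRank problems on $n$ states, with damping factor $\theta$, on which the iterates started at $\one/n$ stay a positive distance from $\bar x$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $\Gamma\ge1$, we have $(m-1)\theta<1$. Lemma \ref{basic} gives
\[
\|\proj(\hat x)-\bar x\|_1\le\sum_{i=1}^s|\gamma_i|\,\|x_i-\bar x\|_1\le(m-1)\theta\,\Gamma\,\|x_0-\bar x\|_1 .
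\]

(ii) By scale invariance, we may take the open set to be a cone $\mathcal O$. Choose a sequence in $\mathcal O$ along which $\|\gamma\|_1\to\infty$ and $\gamma/\|\gamma\|_1\to\beta$. Let $j$ be the least index with $\beta_j\ne0$.

Put $n_0=s+2$ and $v_0=\one/n_0$. Choose a basis $g_0,\dots,g_s$ of $V_{n_0}$ such that $g_0=e_1-v_0$ and $\beta_jg_j$ is negative outside its first entry. Define a linear map $A$ on $V_{n_0}$ by $Ag_i=\rho g_{i+1}$ for $i<s$ and $Ag_s=0$. For small $\rho>0$,
\[
F_0(X)=v_0+A(X-v_0)
\]
is a PageRank problem with the positive columns $v_0+\theta^{-1}A(e_i-v_0)$. Its iterates from $e_1$ are $X_i=v_0+\rho^ig_i$ for $i\le s$.

Fix $\rho$ so small that, in addition, $\sum_i\beta_i\rho^ig_i$ is negative outside its first entry. Then fix $G$ so far along the sequence that the same holds for
\[
\hat X=\sum_{i=1}^s\gamma_i(G)X_i=v_0+\sum_{i=1}^s\gamma_i(G)\rho^ig_i .
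\]
The vectors $X_2-X_1,\dots,X_s-X_{s-1}$ are independent. So they have Gram matrix $G$ for some positive definite form $M$ on $V_{n_0}$. Apply Lemma \ref{lift}.

Let $\mathcal F$ be the set of probability vectors supported on block $1$. If $x_0\in\mathcal F$, then $x_i=\Phi(X_i)$ for $1\le i\le s$, and the rule sees the Gram matrix $\kappa G$. Hence $\hat x=\Phi(\hat X)$. The cycle therefore has three properties: its Gram matrix lies in $\mathcal O$, none of $x_0,\dots,x_s$ equals $\bar x$, and $\hat x$ is negative outside block $1$. In particular, $\proj(\hat x)\in\mathcal F$.

By continuity, the three properties hold whenever $Lx_0$ lies in a certain neighborhood of $e_1$. This neighborhood depends on $F_0$, $M$ and $\gamma$, but not on the block sizes. Taking $N_1$ much larger than the other block sizes puts $L(\one/n)$ in it. The three properties then hold on the compact set $\mathcal F\cup\{\one/n\}$, so they persist for all nearby problems. For each such problem, every cycle starts in this compact set, and the iterates stay a positive distance from the solution.
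\end{proof}

\noindent\textbf{Remark 4.} By (\ref{slow}), part (ii) applies to any rule that is continuous on an open set of positive definite matrices and whose weights there can halve error components with $\lambda$ arbitrarily close to $1$. To keep that ability safely, a method must use more than these Gram matrices. The usual residual safeguard suffices if it is applied in the $1$-norm: restart at $\proj(\hat x)$ only if it is defined and $\|F(x)-x\|_1$ is no larger there than at $x_s$, and restart at $x_s$ otherwise. Under (\ref{LN}), Lemma \ref{basic} shows that each cycle then multiplies this residual by at most $((m-1)(1-\delta_m))^s$.

\section{A numerical example}

We give an instance of (\ref{quad}) for QEHOPM that can be checked by hand. It uses $\lambda_1=1/10$ and $\lambda_2=-1/100$; the negative value only shortens the formulas. Let $m=n=3$, $\bar x=\one/3$, $t=0.55987926$, and
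\begin{align*}
g_1&=\tfrac16(0,1,-1)^T,&\xi_1(x)&=(1,\tfrac52,-\tfrac72)\,x,\\
g_2&=\tfrac16(4,-3,-1)^T,&\xi_2(x)&=(1,-\tfrac12,-\tfrac12)\,x .
\end{align*}
Let the column $(j,l)$ of the damped tensor be
\[
\bar x+\tfrac1{10}\xi_1(e_j)g_1+\tfrac1{100}\big(2t\,\xi_1(e_j)\xi_1(e_l)-\xi_2(e_j)\big)g_2 .
\]
All entries exceed $1/6$, so this is a problem (\ref{model}) with $\theta=1/2$ and $v=\bar x$. Any two columns are within $0.27$ in total variation, so (\ref{LN}) holds. Table 1 lists the four power steps from $e_1$.

\begin{table}[ht]
\centering
\caption{The power steps in one cycle of QEHOPM.}
\medskip
\begin{tabular}{c|ccc}
\hline
$i$&$\xi_1(x_i)$&$\xi_2(x_i)$&$\|x_i-\bar x\|_1$ (rounded)\\
\hline
0&$1$&$1$&$1.33$\\
1&$10^{-1}$&$10^{-2}(2t-1)$&$3.37\cdot10^{-2}$\\
2&$10^{-2}$&$10^{-4}$&$3.37\cdot10^{-3}$\\
3&$10^{-3}$&$10^{-6}(2t-1)$&$3.33\cdot10^{-4}$\\
4&$10^{-4}$&$10^{-8}$&$3.33\cdot10^{-5}$\\
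\hline
\end{tabular}
\end{table}

The power method gains about one digit per step. Formulas (\ref{balance}) and (\ref{jump}) give
\[
\nu=\frac{101-20t}{100(182t-101)},\qquad
\hat x=\bar x+\frac{t(1-t)}{250(18220t-10201)}\,g_2 .
\]
Here $18220t-10201=0.0001172$, so $\hat x\approx(5.940,-3.872,-1.068)^T$. Clipping returns $e_1$, and QEHOPM repeats Table 1 forever.

\section{Conclusion}

For extrapolation of degree $k\ge2$ with clipping, on PageRank problems with $n\ge k+2$ states, a period $s\ge k+2$ that guarantees convergence exists exactly when $\theta\le\theta_n$. This threshold does not depend on the degree, and it tends to zero like $\sqrt{8/n}$. For higher-order chains with $n\ge k+1$ states, no damping factor and no such period give a guarantee. On suitable large PageRank problems, quadratic extrapolation fails from almost every start, and each continuous unbounded inner product rule fails from the uniform start. A residual test in the $1$-norm restores convergence under the Li--Ng condition. We have not determined the shortest safe period when $\theta\le\theta_n$, nor whether Theorem \ref{T3} holds for degrees above two.

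\end{document}
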